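# Stochastic Thermodynamics of Learning with a Neuron of Finite Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldt and Seifert showed that a perceptron with an infinitely fast output neuron learns no more information than the thermodynamic cost of adjusting its weights. Here we keep the rate $\gamma$ of the neuron finite. The inequality then fails at every $\gamma$: a fixed amount of information can be learnt at arbitrarily small cost. For $P$ well-conditioned samples, $\gamma\ge1$ and rules that may use feedback, the largest violation is of order $P/\gamma^2$. We then include the dissipation of the neuron. If it is fast compared with the learning forces, the total entropy production obeys a lower bound that is independent of the learning time. For orthogonal samples, $\gamma\to\infty$ and vanishing error, the optimum is exactly $\pi k_B$ per label.

---

*Introduction.* – A neuron responds to its inputs much faster than its synapses change. Goldt and Seifert [1] used this separation of time scales to bring learning within stochastic thermodynamics [2]. They bounded the information that a perceptron acquires by the cost of changing its weights. For a single weight, slow driving removes the heat and brings the efficiency arbitrarily close to one. Later work has treated generalisation [3], sharper inequalities for subsystems [4], speed limits [5,6] and the annealing of physical networks [7].

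Here we ask how far the bound of Ref. [1] extends beyond an infinitely fast neuron, and what it leaves out in that limit. There are reasons to expect an effect in both cases. A device with memory can extract more information from a trajectory than the present state contains [8], and the dissipation of fast variables can survive their elimination [9].

The closest earlier result is due to Machta [10]; see also Ref. [11]. He showed that a control parameter diffusing along a one-dimensional track dissipates at least twice the Fisher length travelled by the fast system it controls. This bound is subextensive and would give $\pi\sqrt P$ for $P$ labels. We use the same competition between drift and diffusion. For well-conditioned samples we obtain a bound proportional to $P$, which allows nonlinear forces and a finite separation of time scales. For orthogonal samples its constant is optimal.

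*Model and costs.* – We fix samples $\xi^\mu\in\{\pm1\}^N$, $\mu=1,\dots,P$, with independent, equiprobable true labels $y^\mu=\pm1$. Let $e_\mu=\xi^\mu/\sqrt N$. The Gram matrix $G_{\mu\rho}=e_\mu\cdot e_\rho$ has extreme eigenvalues $\lambda_-\le1\le\lambda_+$. We call a family of sample sets well-conditioned if these stay bounded away from zero and infinity.

With $k_B$ and the temperature set to one, the weights obey
$$\dot w=-w+f(w,y,t)+\zeta,\qquad \langle\zeta_n(t)\zeta_m(t')\rangle=2\delta_{nm}\delta(t-t').\tag{1}$$
A *rule* is a force $f$ that is smooth in $w$, piecewise smooth in $t$, and bounded together with its derivatives on finite time intervals. It may depend on all the samples. It uses *feedback* if $f_n$ depends on weights other than $w_n$.

The predicted label $\sigma^\mu$ jumps to $\pm1$ at rate $\gamma e^{\pm A_\mu/2}$, where $A_\mu=e_\mu\cdot w$ is the activation. Its relaxation rate and its equilibrium mean are
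$$r_\mu=2\gamma\cosh(A_\mu/2),\qquad \phi_\mu=\tanh(A_\mu/2).\tag{2}$$
Initially, $w$ is standard normal and independent of $y$, and the predicted labels are in equilibrium given $w$. Ref. [1] starts them from fair coins instead, a difference that decays at least as fast as $e^{-2\gamma t}$.

The information learnt and the cost considered in Ref. [1] are
$$\mathcal I=\sum_\mu I(y^\mu:\sigma^\mu),\qquad \mathcal C=\sum_n\Delta S(w_n)+Q_w,\tag{3}$$
where $Q_w$ is the heat released by the weights. Their result is $\eta\equiv\mathcal I/\mathcal C\le1$, derived without feedback and to leading order in $1/\gamma$. The entropy production of the whole network also contains the heat $Q_\mu$ released by each predicted label,
$$\Sigma=\Delta S(y,w,\sigma)+Q_w+\sum_\mu Q_\mu .\tag{4}$$
Neither cost includes the apparatus that generates $f$. Below, $c$ and $C$ denote positive absolute constants. All proofs are in the Supplemental Material.

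*Efficiency at finite speed.* – For all samples, rules, rates and times,
$$\mathcal I\le\mathcal C+C\,\frac{\lambda_+^2P}{\gamma^2}.\tag{5}$$
Conversely, suppose the samples are linearly independent. For every $\gamma>0$ and $\delta>0$, there is a rule for which, at all sufficiently late times,
$$\mathcal C\le\delta,\qquad \mathcal I\ge c\,\lambda_-^2P\min(\gamma^{-2},\gamma^4).\tag{6}$$
Equations (5) and (6) are our first result. The efficiency $\eta$ is unbounded at every finite $\gamma$. For well-conditioned samples and $\gamma\ge1$, the supremum of $\mathcal I-\mathcal C$ is of order $P/\gamma^2$.

The rule behind (6) works for either initial condition. It generally uses feedback when $N>1$, but for $N=P=1$ it belongs to the class of Ref. [1]. It first shifts all activations by the same amount. It then raises a comb of thin, high barriers along the activation of each sample with $y^\mu=-1$. The barriers hardly change the distribution of the weights, so they cost almost nothing. They do, however, immobilise those activations. A neuron with a finite response time has different mean outputs for a mobile and an immobile activation, so it can read a label that is stored only in the kinetics.

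*Toy model.* – We turn to the total entropy production. For any fixed rule,
$$\lim_{\gamma\to\infty}\Sigma=\int_0^t ds\,\big\langle |v|^2+U\big\rangle,\qquad U=\frac14\sum_\mu\operatorname{sech}^2(A_\mu/2),\tag{7}$$
where $v$ is the local mean velocity of the weights. The first term is the dissipation of the weights and vanishes under slow driving. The second arises because the neuron follows their thermal motion. It accumulates as long as the neuron is undecided.

Take $N=P=1$ and $\xi=y=1$, and put $\theta=\arcsin\tanh(w/2)$. Then $\theta'=\sqrt U$, so
$$\langle v^2+U\rangle\ge2\langle v\sqrt U\rangle=2\,\partial_t\langle\theta\rangle .\tag{8}$$
Learning the label takes $\langle\theta\rangle$ from $0$ to $\pi/2$ and therefore produces at least $\pi$, which is Machta's value. The velocity $v=\frac12\operatorname{sech}(w/2)$ gives equality. If the entropy production omitted from $\mathcal C$ is added to it, the optimal efficiency of the toy model for $\gamma\to\infty$ drops from one to between $0.180$ and $0.189$.

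*Many samples, many weights.* – Suppose that $|e_\mu\cdot f|\le K$ for all $\mu,w,y$ throughout learning. We measure the separation of time scales by
$$\epsilon=72\,(K^2+\lambda_+^2)/\gamma.\tag{9}$$
Let $p_{\rm err}$ be the probability that $\sigma^\mu\ne y^\mu$, averaged over $\mu$. If $\epsilon\le1$, then for every such rule and every duration,
$$\Sigma\ge\frac{P}{\sqrt{\lambda_+}}\Big(\pi-2\pi\sqrt{p_{\rm err}}-C\epsilon^{1/4}\Big),\tag{10}$$
$$\Sigma\ge\frac1{\sqrt{\lambda_+}}\Big(c_*\,\mathcal I-CP\epsilon^{1/4}\Big).\tag{11}$$
Here
$$c_*=\min_{0<x\le1}\frac{2\arcsin x}{J(x)}\approx4.30,\qquad J(x)=\ln2-h\Big(\frac{1+x}2\Big),$$
and $h$ is the binary entropy. Inequalities (10) and (11) are our main result.

To see how sharp they are, let $\Sigma^*$ be the least dissipation of perfect learning with a fast neuron. Precisely, we let $\gamma\to\infty$ at fixed rule and duration, take the infimum of $\Sigma$ subject to $p_{\rm err}\le\delta$, and then let $\delta\to0$. For linearly independent samples,
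$$\frac{\pi P}{\sqrt{\lambda_+}}\le\Sigma^*\le\frac{\pi P}{\sqrt{\lambda_-}}.\tag{12}$$
Orthogonal samples therefore have exactly $\Sigma^*=\pi P$. Our optimal rule uses feedback. On orthogonal samples, however, Hebbian learning with a suitable schedule already dissipates at most $e^{1/16}\pi P$, within seven per cent of the optimum.

For uniformly random samples with $N\to\infty$ and $P/N\to\alpha\in(0,1)$, the eigenvalues $\lambda_\pm$ converge almost surely to $(1\pm\sqrt\alpha)^2$ [12]. Hence
$$\frac{\pi}{1+\sqrt\alpha}-o(1)\le\frac{\Sigma^*}P\le\frac{\pi}{1-\sqrt\alpha}+o(1).\tag{13}$$

The dependence on $\lambda_+$ is also necessary. If all pairs of samples have the same overlap $q\in(0,1)$, then $\lambda_+=1+q(P-1)$, and a rule without feedback gives
$$\Sigma^*\le2.6\,\frac{\pi P}{\sqrt{\lambda_+}}.\tag{14}$$
This rule uses the common component of the samples to silence the neuron, learns while it is silent, and then releases it. At fixed $q$, it recovers the square-root scaling of Ref. [10].

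*Conclusion and perspectives.* – The speed of the neuron affects the thermodynamics of learning in two ways. At finite speed, the cost of the weights bounds the information only up to an additive term, whose order we have determined for well-conditioned samples. At high speed, the neuron adds a dissipation that slow learning cannot remove.

Several questions remain open. We have not determined the limit of $\Sigma^*/P$ inside the interval (13), nor the size of the violation of $\eta\le1$ for large networks without feedback. Inequalities (10) and (11) say nothing when $K^2\gg\gamma$, which is the regime of the barrier rule. In particular, a small $\mathcal C$ in (6) does not imply a small $\Sigma$. The optimal total dissipation across this crossover is a natural next problem.

---

# Supplemental Material

Section I collects the entropy balances. Sections II and III prove (5) and (6). Section IV proves the main result, (10) and (11). Section V derives (7) and constructs the rules behind (12) and (14).

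## I. Entropy balance of the network

Angled brackets denote averages at fixed $y$, and an overline denotes the average over $y$. Primes are derivatives with respect to the activation. For our rules, the densities are smooth and positive with Gaussian tails, so integrations by parts leave no boundary terms.

Let $p$ be the density of $w$ given $y$. Put
$$F=-w+f,\qquad v=F-\nabla\ln p,\qquad F_\mu=e_\mu\cdot F,\qquad v_\mu=e_\mu\cdot v .$$
Neither $p$ nor $v$ depends on $\gamma$. Since $\partial_tp=-\nabla\cdot(vp)$, any function $g(w,t)$ obeys $\partial_t\langle g\rangle=\langle D_tg\rangle$, with $D_t=\partial_t+v\cdot\nabla$. We will repeatedly use
$$\sum_\mu v_\mu^2\le\lambda_+|v|^2,\qquad \Big|\sum_\mu x_\mu e_\mu\Big|^2\le\lambda_+\sum_\mu x_\mu^2.\tag{S1}$$

The entropy production of the weights alone is [2]
$$\Sigma_w=\Delta S(w|y)+Q_w=\int_0^t ds\,\overline{\langle|v|^2\rangle}.$$
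The weights are initially independent of each other and of $y$. Subadditivity of entropy therefore gives
$$\mathcal C\ge\Delta S(w)+Q_w=I(y:w)+\Sigma_w,\tag{S2}$$
with equality for $N=1$.

The total entropy production is $\Sigma=\overline{\Sigma_y}$. Its rate splits into contributions from the weights and from each predicted label [2,13]. The weights contribute $\langle|F-\nabla\ln p(w,\sigma)|^2\rangle$. As $\nabla\ln p(\sigma|w)$ has zero mean given $w$, we obtain
$$\dot\Sigma_y=\langle|v|^2\rangle+\langle|\nabla\ln p(\sigma|w)|^2\rangle+\sum_\mu\dot S_\mu,\tag{S3}$$
$$\dot S_\mu=\big\langle r_\mu(\hat m_\mu-\phi_\mu)(\operatorname{artanh}\hat m_\mu-\operatorname{artanh}\phi_\mu)\big\rangle\ge0 .\tag{S4}$$
Here $\hat m_\mu$ is the mean of $\sigma^\mu$ given $w$ and all other predicted labels. In particular, $\Sigma\ge\Sigma_w$.

## II. Derivation of inequality (5)

### A. The lag of a predicted label

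Fix $y$ and $\mu$, and drop the index on $A,r,\phi,\sigma$. Define
$$a(s)=\langle1-\phi^2\rangle_s,\qquad a=a(t),\qquad u=\frac1\gamma\int_0^t ds\,\langle v_\mu^2\rangle,\qquad \ell=\langle\sigma-\phi\rangle_t .$$
We show that for $\gamma\ge4$ and every rule,
$$|\ell|\le C_1\big(a/\gamma+\sqrt{au}+u\big).\tag{S5}$$

Let $m(w,s)$ be the mean of $\sigma$ given $w$ alone. The master equation gives
$$D_sm=p^{-1}\nabla\cdot(p\nabla m)-r(m-\phi).\tag{S6}$$
The relative entropy between binary laws with means $m$ and $\phi$ is
$$k=J(m)-mA/2+\ln\cosh(A/2).$$
It satisfies
$$(m-\phi)^2\le2k,\qquad k\le(m-\phi)(\operatorname{artanh}m-A/2),\qquad 1-m^2\le2(1-\phi^2)+8k.\tag{S7}$$
The first is Pinsker's inequality. The right side of the second is the symmetrised relative entropy. For the third, write $m=\sin\theta_1$ and $\phi=\sin\theta_2$. The Hellinger bound $k\ge4\sin^2[(\theta_1-\theta_2)/4]$ then gives $|\cos\theta_1-\cos\theta_2|\le2\sqrt k$.

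Put $\kappa=\langle k\rangle$ and $\mathcal F=\langle|\nabla m|^2/(1-m^2)\rangle$. By (S6),
$$\dot\kappa=-\mathcal F+\tfrac12\langle e_\mu\cdot\nabla m\rangle-\big\langle r(m-\phi)(\operatorname{artanh}m-A/2)\big\rangle-\tfrac12\langle v_\mu(m-\phi)\rangle .$$
By (S7) and Cauchy–Schwarz, the last three terms are at most
$$\tfrac12\mathcal F+\tfrac14a(s)+\kappa,\qquad -2\gamma\kappa,\qquad \tfrac\gamma2\kappa+\tfrac1{4\gamma}\langle v_\mu^2\rangle,$$
respectively. For $\gamma\ge4$, it follows that
$$\dot\kappa+\tfrac54\gamma\kappa+\tfrac12\mathcal F\le\tfrac14a(s)+\tfrac1{4\gamma}\langle v_\mu^2\rangle,\qquad\kappa(0)=0.\tag{S8}$$

Next, $|\dot a(s)|\le\sqrt{a(s)\langle v_\mu^2\rangle}$, which implies $a(s)\le2a+\gamma u(t-s)/2$. Let $\omega=e^{-\gamma(t-s)}$. Multiplying this estimate and (S8) by $\omega$ and integrating over $0\le s\le t$, we find
$$\int\omega\,a(s)\le C\,\frac{a+u}\gamma,\qquad \int\omega\,(\mathcal F+\gamma\kappa)\le C\Big(\frac a\gamma+u\Big).\tag{S9}$$

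Finally, take $g=e^{-r(A)(t-s)}$. Since $r\ge2\gamma$ and $|r'|\le r/2$, both $g$ and $|g'|$ are at most $\omega$. When we differentiate $\langle g(m-\phi)\rangle$ in time using (S6), the two relaxation terms cancel. Thus
$$\ell=\int_0^tds\,\big\langle g'v_\mu(m-\phi)-g'\,e_\mu\cdot\nabla m-g\,v_\mu\phi'\big\rangle .$$
By Cauchy–Schwarz, (S7) and (S9), the three terms are bounded by constants times
$$\sqrt{u(a/\gamma+u)},\qquad\sqrt{(a/\gamma+u)(a+u)/\gamma},\qquad\sqrt{u(a+u)} .$$
This proves (S5).

### B. From the lag to the information

Let $\gamma\ge\max(4,4C_1)$, and choose $c_1\in(0,1]$ with $C_1(\sqrt{c_1}+c_1)\le1/4$. For each $y$, set $\beta=\ell/a$ if $u\le c_1a$, and $\beta=0$ otherwise. In both cases, (S5) gives
$$|\beta|\le\tfrac12,\qquad\beta^2a\le C(\gamma^{-2}+u),\qquad|\ell-\beta a|\le Cu .$$

Introduce an auxiliary label $\tilde\sigma=\pm1$ whose mean given $(w,y)$ is $\phi+\beta(1-\phi^2)\in[-1,1]$. Compare its law with the binary law of mean $\phi$. Since relative entropy is at most the $\chi^2$ divergence, $I(y:\tilde\sigma|w)\le\overline{\beta^2a}$. Therefore
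$$I(y^\mu:\tilde\sigma)\le I(y^\mu:w)+C(\gamma^{-2}+\bar u).$$

Given $y$, the means of $\sigma$ and $\tilde\sigma$ differ by $\ell-\beta a$. We can thus couple them so that they disagree with overall probability $x\le C\bar u$. For any $L\ge0$,
$$I(y^\mu:\sigma)-I(y^\mu:\tilde\sigma)\le S(\sigma|\tilde\sigma)\le h(x)\le Lx+e^{-L}.$$

We now sum over $\mu$. Independence of the true labels gives $\sum_\mu I(y^\mu:w)\le I(y:w)$, and (S1) gives $\sum_\mu\bar u_\mu\le\lambda_+\Sigma_w/\gamma$. Hence
$$\mathcal I\le I(y:w)+\frac{CP}{\gamma^2}+C_2(1+L)\frac{\lambda_+}\gamma\Sigma_w+Pe^{-L}.\tag{S10}$$
If $\gamma/\lambda_+$ exceeds a large absolute constant, take $L=\gamma/(C_2\lambda_+)-1$. Then $e^{-L}\le C\lambda_+^2/\gamma^2$, and (5) follows from (S2). Otherwise, (5) follows from $\mathcal I\le P\ln2$ and $\mathcal C\ge0$. ∎

## III. Learning with barriers

This section proves (6). It relies on the familiar fact that a rough potential slows diffusion [14].

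### A. The rule and its cost

By linear independence, there is a vector $w_*$ with $e_\mu\cdot w_*=x_0$ for all $\mu$. We choose $x_0$ below.

For $t\le\tau$, apply $f=(t+1)w_*/\tau$. This translates the initial Gaussian at velocity $w_*/\tau$, at total cost $|w_*|^2/\tau$. Call the resulting Gaussian $p_*$.

For a large integer $j$, let $B_j$ be a smooth function of period $1/j$ with $0\le B_j\le j$. We require that it equal $j$ within distance $j^{-3}$ of $\mathbb Z/j$ and vanish beyond distance $2j^{-3}$. For $t>\tau$, apply
$$f=w_*-\nabla W,\qquad W=\sum_{\rho:\,y^\rho=-1}B_j(A_\rho).$$
The support of each term has $p_*$-probability $O(j^{-2})$, so $\langle W\rangle_\tau\le CP/j$.

The heat released after time $\tau$ is the decrease of the mean of $V=|w-w_*|^2/2+W$. Gibbs' inequality gives
$$\sum_n\Delta S(w_n)\le\tfrac12\overline{\langle|w-w_*|^2\rangle_t}-\tfrac N2 .$$
Adding the two and using $W\ge0$, we have at all times
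$$\mathcal C\le|w_*|^2/\tau+CP/j.\tag{S11}$$

### B. The barriers immobilise the selected activations

As $t\to\infty$, the weights approach the reversible state $p_j\propto e^{-V}$, which does not depend on $\tau$. The predicted labels forget their initial values. As $j\to\infty$, $p_j\to p_*$ in total variation, and eventually $p_j\le2p_*$.

Split $w=w_\parallel+w_\perp$, where $w_\parallel$ lies in the span of the samples with negative labels. In the stationary state, $w_\perp$ is an Ornstein–Uhlenbeck process independent of $w_\parallel$, with generator
$$\mathcal L=\nabla_\perp^2-(w-w_*)_\perp\cdot\nabla_\perp .$$

Let $g_j$ be a smooth staircase with $|g_j(x)-x|\le1/j$, whose derivative lies in $[0,j^2]$ and vanishes unless $B_j=j$. A stationary reversible diffusion satisfies $\langle[g(w_t)-g(w_0)]^2\rangle\le2t\langle|\nabla g|^2\rangle$, by the spectral theorem. For $g=g_j(A_\rho)$ with $y^\rho=-1$, the right side is at most $4tj^4e^{-j}$. Hence $w_\parallel(t)-w_\parallel(0)\to0$ in probability for every $t$.

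By time reversal, the stationary mean of $\sigma^\mu$ is the average of
$$M[A]=\int_0^\infty ds\;(r\phi)(A(s))\,\exp\Big(-\int_0^s r(A(s'))\,ds'\Big)$$
over paths of $A=A_\mu$. This functional solves $\dot M=r(\phi-M)$ with $|M|\le1$. Subtracting the equations for two paths yields
$$|M[A]-M[\tilde A]|\le\int_0^\infty ds\,e^{-2\gamma s}\Big(|(r\phi)(A)-(r\phi)(\tilde A)|+|r(A)-r(\tilde A)|\Big).$$
Let $\tilde A$ be the path with $w_\parallel$ held at its initial value. The mean of the right side tends to zero, since $p_j\le2p_*$ bounds all exponential moments uniformly. The Feynman–Kac formula now gives
$$\lim_{j\to\infty}\lim_{t\to\infty}\langle\sigma^\mu\rangle=\langle R(r\phi)\rangle_*,\qquad R=(r-\mathcal L)^{-1},\tag{S12}$$
where the average is over $p_*$.

### C. The neuron detects the mobility

Write the limit (S12) as $\langle\phi\rangle_*+b$. The first term is independent of $y$. The operator $R$ is symmetric on $L^2(p_*)$, and $0\le R\le1/r$ because $-\mathcal L\ge0$. From $R(r\phi)=\phi+R\mathcal L\phi$ and $R1=r^{-1}+R\mathcal Lr^{-1}$, we obtain
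$$b=\langle r^{-1}\mathcal L\phi\rangle_*+\big\langle(\mathcal Lr^{-1})\,R\mathcal L\phi\big\rangle_* .\tag{S13}$$

Let $d=|(e_\mu)_\perp|^2\le1$. If $y^\mu=-1$, then $d=0$ and $b=0$. If $y^\mu=+1$, then $d\ge\lambda_-$, because $(e_\mu)_\perp$ is a combination of the $e_\rho$ in which $e_\mu$ has coefficient one.

Under $p_*$, the activation is normal with mean $x_0$ and variance one. Integration by parts turns the first term of (S13) into
$$\frac d{8\gamma}\big\langle\phi\operatorname{sech}^3(A/2)\big\rangle_* .$$
By dominated convergence, this average is asymptotic to $8e^{9/8}e^{-3x_0/2}$ as $x_0\to\infty$. The first term is therefore at least $de^{-3x_0/2}/\gamma$ once $x_0$ exceeds an absolute constant.

For the second term, note that $\mathcal Lg(A)=dg''-Zg'$, where $Z=e_\mu\cdot(w-w_*)_\perp$ is normal with mean zero and variance $d$. We have $|\phi'|,|\phi''|\le Ce^{-A}$. Also, $r^{-1}$ and its first two derivatives are bounded by $Ce^{-A/2}/\gamma$. The second term thus has modulus at most
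$$\Big\langle\frac{(\mathcal Lr^{-1})^2}{r}\Big\rangle_*^{1/2}\Big\langle\frac{(\mathcal L\phi)^2}{r}\Big\rangle_*^{1/2}\le\frac{Cd\,e^{-2x_0}}{\gamma^2}.$$

Choose $x_0=x_1+2\max(0,-\ln\gamma)$, with $x_1$ a large absolute constant. Then, whenever $y^\mu=+1$,
$$b\ge b_0\equiv c\,\lambda_-\min(\gamma^{-1},\gamma^2).$$
For large $j$ and late times, the means of $\sigma^\mu$ given $y^\mu=\pm1$ therefore differ by at least $b_0/2$. Pinsker's inequality gives $I(y^\mu:\sigma^\mu)\ge b_0^2/32$. Taking $j$ and $\tau$ large in (S11) completes the proof of (6). ∎

## IV. Derivation of inequalities (10) and (11)

### A. A bound on the rate of entropy production

We first prove that, for $\epsilon\le1$,
$$\dot\Sigma_y\ge(1-\epsilon)\langle|v|^2+U\rangle .\tag{S14}$$
The error is multiplicative, which makes the final bounds independent of the duration.

Put $\delta_\mu=\sigma^\mu-\phi_\mu$ and $z_\mu=1-\phi_\mu\sigma^\mu\in[0,2]$. The subtraction formula for $\operatorname{artanh}$ and (S4) give
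$$\dot S_\mu\ge\Big\langle\frac{r_\mu(\hat m_\mu-\phi_\mu)^2}{1-\phi_\mu\hat m_\mu}\Big\rangle .$$
Hence, for any function $H$ that does not depend on $\sigma^\mu$, and any $\beta>0$,
$$\langle\delta_\mu H\rangle\le\frac\beta2\dot S_\mu+\frac1{2\beta}\Big\langle\frac{H^2z_\mu}{r_\mu}\Big\rangle .\tag{S15}$$
Since $z_\mu=1-\phi_\mu^2-\phi_\mu\delta_\mu$, the choice $H=-\phi_\mu$, $\beta=1/(2\gamma)$ yields
$$\sum_\mu\langle z_\mu\rangle\le8\langle U\rangle+\frac1{2\gamma}\sum_\mu\dot S_\mu .\tag{S16}$$

We bound the middle term of (S3) with the test field $\psi=\frac12\sum_\mu\delta_\mu e_\mu$. It has divergence $-U$. Using $\nabla\ln p=F-v$ and integrating by parts,
$$2\langle\psi\cdot\nabla\ln p(\sigma|w)\rangle=2\langle U\rangle-\sum_\mu\langle\delta_\mu(F_\mu-v_\mu)\rangle .$$
Moreover, $\delta_\mu^2=1-\phi_\mu^2-2\phi_\mu\delta_\mu$. With $X_\mu=\sum_{\rho\ne\mu}G_{\mu\rho}\delta_\rho$, this gives
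$$|\psi|^2=U+\sum_\mu\delta_\mu\big(X_\mu/4-\phi_\mu/2\big).$$
Expanding $\langle|\nabla\ln p(\sigma|w)-\psi|^2\rangle\ge0$, we find
$$\langle|\nabla\ln p(\sigma|w)|^2\rangle\ge\langle U\rangle-\sum_\mu\langle\delta_\mu H_\mu\rangle,\qquad H_\mu=\Big(F_\mu-\frac{\phi_\mu}2\Big)-v_\mu+\frac{X_\mu}4 .\tag{S17}$$

The function $H_\mu$ does not depend on $\sigma^\mu$, so we can apply (S15) with $\beta=1$. We bound $H_\mu^2$ by three times the sum of the squares of its three parts.

- Since $x^2\le5\cosh(x/2)$, we have $(F_\mu-\phi_\mu/2)^2/r_\mu\le[5+(K+\frac12)^2]/\gamma$.
- Since $z_\mu/r_\mu\le1/\gamma$, we have $\sum_\mu v_\mu^2z_\mu/r_\mu\le\lambda_+|v|^2/\gamma$.
- Since $\|G-\mathbb 1\|\le\lambda_+$ and $\delta_\mu^2=z_\mu^2\le2z_\mu$, we have $\sum_\mu X_\mu^2z_\mu/r_\mu\le2\lambda_+^2\sum_\mu z_\mu/\gamma$.

With $B=5+(K+\frac12)^2+\lambda_+^2/8$, equations (S3) and (S17) therefore give
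$$\dot\Sigma_y\ge\langle|v|^2+U\rangle+\frac12\sum_\mu\dot S_\mu-\frac3{2\gamma}\Big(\lambda_+\langle|v|^2\rangle+B\sum_\mu\langle z_\mu\rangle\Big).$$
Inserting (S16),
$$\dot\Sigma_y\ge\Big(1-\frac{3\lambda_+}{2\gamma}\Big)\langle|v|^2\rangle+\Big(1-\frac{12B}\gamma\Big)\langle U\rangle+\Big(\frac12-\frac{3B}{4\gamma^2}\Big)\sum_\mu\dot S_\mu .$$
We have $\frac32\lambda_+\le12B\le72(K^2+\lambda_+^2)$. For $\epsilon\le1$ we also have $\gamma\ge72$, so the last coefficient is positive. This proves (S14).

### B. The distance that the activations must travel

Let $g_\mu$ be odd functions with $|g_\mu'(x)|\le\operatorname{sech}(x/2)$. By (S1),
$$\partial_t\sum_\mu\langle g_\mu(A_\mu)\rangle=\Big\langle v\cdot\sum_\mu g_\mu'e_\mu\Big\rangle\le2\sqrt{\lambda_+}\,\langle|v|\sqrt U\rangle\le\sqrt{\lambda_+}\,\langle|v|^2+U\rangle .$$
The averages $\langle g_\mu\rangle$ vanish initially. For each $y$ and $\mu$, we may choose any of $\pm2\arcsin\phi$ and $\pm2\phi$. Integrating (S14) therefore gives
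$$\sqrt{\lambda_+}\,\Sigma_y\ge2(1-\epsilon)\sum_\mu\max\big(|\langle\arcsin\phi_\mu\rangle|,\,|\langle\phi_\mu\rangle|\big).\tag{S18}$$

### C. Errors and information

We may assume $\Sigma\le\pi P/\sqrt{\lambda_+}$. Otherwise both claims hold, because $c_*\ln2\le\pi$. The mean of $u$ over $y$ and $\mu$ is then at most $\lambda_+\Sigma/(\gamma P)\le\epsilon$. By (S5),
$$\frac1P\sum_\mu\overline{|\langle\sigma^\mu-\phi_\mu\rangle|}\le C\sqrt\epsilon .\tag{S19}$$

For $x\in[-1,1]$,
$$2\arcsin x\ge\pi-2\pi\sqrt{(1-x)/2}.$$
Apply this with $x=y^\mu\phi_\mu$ in (S18). By (S19), the overall mean of $(1-x)/2$ is at most $p_{\rm err}+C\sqrt\epsilon$. Jensen's inequality now gives (10).

For (11), put $x=|\langle\phi_\mu\rangle|$. We claim that twice the maximum in (S18) is at least $c_*J(x)$.

If $x\le0.8$, convexity of $J$ and $J(0)=0$ give
$$2x\ge\frac{1.6}{J(0.8)}\,J(x)\ge4.34\,J(x).$$
This suffices, since evaluating the ratio that defines $c_*$ at $0.98$ shows $c_*<4.31$.

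If $x>0.8$, the tangent to $\arcsin$ at $x$ lies below $\arcsin$ on all of $[-1,1]$. On $[0,1]$ this follows from convexity. On $[-1,0]$, where $\arcsin$ is concave, it remains to check the endpoint $-1$. There the condition reads
$$\sqrt{(1+x)/(1-x)}-\arcsin x\ge\pi/2 .$$
It holds at $0.8$, and the left side is increasing. Hence $|\langle\arcsin\phi_\mu\rangle|\ge\arcsin x$, and the claim follows from the definition of $c_*$.

Finally,
$$I(y^\mu:\sigma^\mu)\le\ln2-S(\sigma^\mu|y)=\overline{J(\langle\sigma^\mu\rangle)} .$$
We also have $|J(x)-J(x')|\le h(|x-x'|/2)\le C|x-x'|^{1/2}$. Together with (S18) and (S19), these inequalities prove (11). ∎

## V. Optimal learning with a fast neuron

### A. The limit of infinite speed

For a fixed rule and duration, $\epsilon\to0$ as $\gamma\to\infty$. Thus (S14) gives the lower bound in (7).

For the upper bound, let $\chi_\mu=\ln[2\cosh(A_\mu/2)]-\sigma^\mu A_\mu/2$. At fixed $y$, Gibbs' inequality gives $S(\sigma|w)\le\sum_\mu\langle\chi_\mu\rangle$, with equality initially. Itô's formula gives
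$$\sum_\mu\big(\partial_t\langle\chi_\mu\rangle+\dot Q_\mu\big)=\langle U\rangle-\frac12\sum_\mu\langle\delta_\mu F_\mu\rangle .$$
By (S7), $|\langle\delta_\mu F_\mu\rangle|\le\sqrt{2\kappa\langle F_\mu^2\rangle}$, and (S8) implies $\int_0^t\kappa\,ds\to0$. Since
$$\Sigma=\Sigma_w+\Delta S(\sigma|w,y)+\sum_\mu Q_\mu,$$
this proves (7). By (S5), we also have $\langle\sigma^\mu\rangle\to\langle\phi_\mu\rangle$.

### B. Attaining the bound

The lower bound in (12) follows from (10). For the upper bound, we prescribe the velocity and recover the force from it, as is customary in optimal protocols [15]. Set
$$v=\sqrt{\lambda_-}\sum_{\mu,\rho}e_\mu(G^{-1})_{\mu\rho}\,n_\rho,\qquad n_\rho=\tfrac12y^\rho\operatorname{sech}(A_\rho/2).$$
Then $|v|^2=\lambda_-\,n\cdot G^{-1}n\le U$. Along the flow of $v$, we have $\dot A_\mu=\sqrt{\lambda_-}\,n_\mu$, and so
$$\frac d{dt}\,y^\mu\sinh(A_\mu/2)=\frac{\sqrt{\lambda_-}}4,\qquad\frac d{dt}\sum_\mu y^\mu\arcsin\phi_\mu=\sqrt{\lambda_-}\,U .$$
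The first identity shows that $p_{\rm err}\to0$ as the duration grows. The second shows that, for any duration,
$$\int\langle|v|^2+U\rangle\le2\int\langle U\rangle\le\frac{\pi P}{\sqrt{\lambda_-}} .$$

To obtain an admissible rule, multiply $v$ by a smooth, compactly supported cutoff with values in $[0,1]$ that equals one on a large ball. Call the result $\tilde v$, and let $p_t$ be the image of the initial Gaussian $p_0$ under its flow. The force
$$f=\tilde v+\nabla\ln(p_t/p_0)$$
is smooth and compactly supported. Its Fokker–Planck equation has the solution $p_t$, with velocity $\tilde v$. As $v$ and $U$ are bounded, dominated convergence removes the cutoff at any fixed duration. This proves (12). ∎

This also gives the efficiencies quoted for the toy model. Adding the omitted entropy production $\Sigma-\Sigma_w$ to $\mathcal C$ gives $I(y:w)+\Sigma$, by (S2). As $\gamma\to\infty$, (S10) with $L=\sqrt\gamma$ gives $\mathcal I\le I(y:w)$, and (11) gives $\Sigma\ge c_*\mathcal I$. The efficiency is thus at most $1/(1+c_*)<0.189$. The rule above approaches $\ln2/(\ln2+\pi)>0.180$.

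### C. Rules without feedback

For a path $x(t)$ starting at the origin, the force $f=x+\dot x$ translates the initial Gaussian rigidly. Then
$$v=\dot x,\qquad\langle U\rangle=\sum_\mu\varrho(e_\mu\cdot x),$$
where $\varrho$ is the convolution of $\frac14\operatorname{sech}^2(s/2)$ with the standard normal density. At speed $|\dot x|=\langle U\rangle^{1/2}$, the dissipation (7) is $2\int\langle U\rangle^{1/2}|dx|$. We have $\varrho(s)\le Ce^{-|s|}$, and Cauchy–Schwarz gives
$$c_H\equiv\int_{\mathbb R}\sqrt{\varrho}\le\Big(\int\varrho\cosh\frac s2\Big)^{1/2}\Big(\int\operatorname{sech}\frac s2\Big)^{1/2}=\Big(\frac\pi2e^{1/8}\cdot2\pi\Big)^{1/2}=\pi e^{1/16}.$$

For orthogonal samples, take the Hebbian path $x=s\sum_\mu y^\mu e_\mu$ with $0\le s\le L$. It dissipates at most $c_HP$, and its error vanishes as $L\to\infty$.

Samples with a common overlap $q$ are obtained, for example, by appending inputs that always equal $+1$ to rows of a Hadamard matrix. For such samples, the vector $e_0=\sum_\mu e_\mu/\lambda_+$ satisfies $e_\mu\cdot e_0=1$ and $|e_0|^2=P/\lambda_+$. Let $P_+$ be the number of positive labels. We follow three straight segments.

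1. Move from $0$ to $-Le_0$, so that every mean activation equals $-L$. This dissipates at most $c_HP/\sqrt{\lambda_+}$.
2. Lower the means with negative labels to $-3L$, keeping the others fixed. This is possible because $G$ is invertible. At fixed samples, it dissipates $O(Le^{-L/2})$.
3. Move by $2Le_0$, so that the means become $y^\mu L$. This dissipates at most $2c_H\sqrt{PP_+/\lambda_+}+O(Le^{-L/2})$.

As $L\to\infty$, the error vanishes. Since $\overline{\sqrt{P_+}}\le\sqrt{P/2}$, we conclude that
$$\Sigma^*\le(1+\sqrt2)\,e^{1/16}\,\frac{\pi P}{\sqrt{\lambda_+}},$$
which proves (14). ∎
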